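\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{The Minimal Memory of Broyden-Class Methods\\ for Quadratic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many vectors must be stored to reproduce the iterates of a
full-memory Broyden-class method on a strictly convex quadratic problem when the
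step lengths are arbitrary. With exact line search the answer is known to be one.
We give an exact formula that holds on every quadratic whose Krylov space is about
twice as large as the iteration count, and an algorithm that attains it. Apart from
an explicitly described degenerate update, the number of vectors is, within one, the
rank of the residuals in the past secant equations and line-search conditions.
Two consequences follow. First, the BFGS method without exact line searches admits
no compression: it needs exactly $k$ vectors at iteration $k$. Second, the symmetric
rank-one method needs at most two vectors, and, up to a bounded number of
iterations, it is the only update rule independent of the step length that has
bounded memory for arbitrary step lengths. To leading order in the dimension, the
lower bounds also hold for arbitrary continuous encodings of the past. All results
are in exact arithmetic.
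\end{abstract}

\noindent\textbf{Key words.} quasi-Newton method, Broyden class, unconstrained
quadratic problem, limited memory, short recurrence.

\section{Introduction}

Let $H=H^T\succ0$, and let a quasi-Newton method of the Broyden class be applied to
\begin{equation}\label{qp}
 \underset{x\in\R^n}{\text{minimize}}\quad \tfrac12x^THx+c^Tx. \tag{QP}
\end{equation}
With $g_k=Hx_k+c$, the iterates are given by
\begin{equation}\label{iter}
 B_kp_k=-g_k,\qquad x_{k+1}=x_k+\alpha_kp_k.
\end{equation}
The matrix $B_k$ is built from all the gradients $g_0,\dots,g_k$. If the line
searches are exact, almost all of this information is redundant, because the
iterates are those of the method of conjugate gradients (CG).

Ansari-\"Onnestam and Forsgren \cite{AF} found a similar redundancy for arbitrary
step lengths. They construct a full-memory matrix that agrees with $H$ on the whole
Krylov subspace, and show that a matrix built from two directions gives the same
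step. This raises a question about the classical methods, whose matrices in general
do not agree with $H$ on that subspace. Which of them can be compressed without
changing their iterates, and how far?

We answer the question for the entire Broyden class. Let $m_k$ be the number of
vectors, other than $x_k$ and $g_k$, that must be held at iteration $k$ in order to
generate the subsequent directions, and let
\begin{equation}\label{defect}
 d_k=\rank\begin{bmatrix}(B_k-H)p_0&\cdots&(B_k-H)p_{k-1}\\
 g_k^Tp_0&\cdots&g_k^Tp_{k-1}\end{bmatrix}.
\end{equation}
The upper block holds the residuals in the past secant equations. The last row
vanishes when $x_k$ is optimal along all past directions. Theorem~\ref{main} gives a
formula for $m_k$, which implies that
\[
 d_k\le m_k\le d_k+1
\]
if the Krylov space has dimension at least $2k+3$ and one particular Broyden
parameter is avoided at each iteration. The BFGS parameter is never the excluded
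one. Thus memory is spent on the directions in which $B_k$ is wrong, and the
directions in which it is right cost almost nothing. In particular, BFGS without
exact line searches has $m_k=k$, whereas the symmetric rank-one (SR1) method has
$m_k\le2$. No genericity is assumed of $H$ or $x_0$.

Section~\ref{sec:background} describes the setting and earlier work.
Section~\ref{sec:memory} defines the memory of a run, and Section~\ref{sec:defect}
studies the rank $d_k$. Section~\ref{sec:main} contains the algorithm, the proof
that its memory is minimal, and the consequences for particular methods.

\section{Background}\label{sec:background}

\begin{definition}
Write $\K_t(v,A)=\spn\{v,Av,\dots,A^{t-1}v\}$, with $\K_0(v,A)=\{0\}$, and
abbreviate $\K_t=\K_t(g_0,H)$. Let $r=\dim\K_n$, so that $\dim\K_t=t$ for $t\le r$.
\end{definition}

The number $r$ is the number of iterations that CG takes on \eqref{qp}.

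\subsection{The Broyden class}

We take $B_0=\sigma I$ with $\sigma>0$. Any $B_0\succ0$ is reduced to this case by a
linear change of variables.

\begin{definition}
A \emph{run} consists of the iterations \eqref{iter} for $k=0,\dots,r-1$, where the
step lengths $\alpha_k$ are nonzero, the matrices $B_k$ are symmetric and
nonsingular, and the updates $\Delta_k=B_{k+1}-B_k$, $k\le r-2$, satisfy
\begin{equation}\label{class}
 B_{k+1}p_k=Hp_k,\qquad
 \range(\Delta_k)\subseteq\spn\{g_k,Hp_k\}=\spn\{g_k,g_{k+1}\}.
\end{equation}
Line search $k$ is \emph{exact} if $g_{k+1}^Tp_k=0$, and \emph{inexact} otherwise.
\end{definition}

The exact step length is $\hat\alpha_k=p_k^TB_kp_k/p_k^THp_k$. If
$p_k^TB_kp_k\ne0$, then \eqref{class} describes the usual one-parameter family
\begin{equation}\label{broyden}
 \Delta_k=-\frac{B_kp_kp_k^TB_k}{p_k^TB_kp_k}+\frac{Hp_kp_k^TH}{p_k^THp_k}
 +\phi_k(p_k^TB_kp_k)\,\omega_k\omega_k^T,\quad
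 \omega_k=\frac{Hp_k}{p_k^THp_k}-\frac{B_kp_k}{p_k^TB_kp_k}.
\end{equation}
The choices $\phi_k=0$ and $\phi_k=1$ give the BFGS and DFP updates. The
\emph{convex class} $0\le\phi_k\le1$ preserves positive definiteness. The member of
rank one is the SR1 update; see, e.g., \cite[Chapter 6]{NW}. The member used may
change from one iteration to the next.

\subsection{Storage in quasi-Newton methods}

Under exact line search, all well-defined Broyden-class methods generate the CG
iterates on \eqref{qp}, and so does limited-memory BFGS. See Kolda, O'Leary and
Nazareth \cite{KON}, Forsgren and Odland \cite{FO}, and the recent treatment by
Bourhis et al.\ \cite{BCDMO}.

Without exact line search, short recurrences have been obtained by changing the
method. Dixon \cite{Dixon} corrects the gradients in CG. Nazareth \cite{Nazareth}
redefines the search directions of BFGS so that it becomes a three-term recurrence
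on quadratics. The construction in \cite{AF} stores two directions and their images
under $H$.

For the unmodified methods, the results known to us are upper bounds that grow with
$k$. The reduced-Hessian methods of Gill and Leonard \cite{GL} and the gradient
representation of Ek and Forsgren \cite{EF} store one new vector per iteration.
Berahas, Curtis and Zhou \cite{BCZ} remove a BFGS pair without loss when its step is
a linear combination of the other stored steps. By Lemma~\ref{krylov} below, this
does not occur in the first $r$ iterations on \eqref{qp}. These schemes reproduce
the matrices $B_k$. We ask only for the search directions, and this may take far
less storage.

Our measure of storage is the rank of an off-diagonal block of a coefficient
matrix. It comes from realization theory \cite{DV}, and Vernimmen, Glineur, Goujaud
and Taylor \cite{VGGT} have recently applied it to first-order methods with fixed
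coefficients. In a quasi-Newton method the coefficients depend nonlinearly on the
problem and the step lengths, and the task is to compute the rank. The outcome is
analogous to the theorem of Faber and Manteuffel \cite{FM}, which classifies the
matrices that admit a short CG recurrence. Here the objects classified are the
updates and step lengths.

\section{The memory of a run}\label{sec:memory}

For $t\ge1$ and $k+t\le r$, let
\[
 F_{k,t}=\spn\{p_k,\dots,p_{k+t-1}\},\qquad
 W_{k,t}=\spn\{g_k,\dots,g_{k+t-1}\},\qquad A_k=B_k^{-1}H.
\]
The first lemma shows that these spaces are already determined at iteration $k$.
They do not depend on later step lengths or updates.

\begin{lemma}\label{krylov}
In every run,
\begin{equation}\label{Adiff}
 A_{k+1}p_k=p_k,\qquad \range(A_{k+1}-A_k)\subseteq\spn\{p_k,p_{k+1}\},
 \qquad k\le r-2,
\end{equation}
and
\begin{equation}\label{future}
 F_{k,t}=\K_t(p_k,A_k),\qquad W_{k,t}=B_kF_{k,t},\qquad k+t\le r.
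\end{equation}
In particular, for $t\le r$, both $p_0,\dots,p_{t-1}$ and $g_0,\dots,g_{t-1}$ are
bases of $\K_t$.
\end{lemma}

\begin{proof}
The first statement in \eqref{Adiff} is the secant equation. Let
$\Gamma=\spn\{g_k,Hp_k\}=\spn\{Hp_k,g_{k+1}\}$. Then
\[
 B_k^{-1}\Gamma=\spn\{p_k,A_kp_k\},\qquad B_{k+1}^{-1}\Gamma=\spn\{p_k,p_{k+1}\}.
\]
The matrix $B_{k+1}^{-1}-B_k^{-1}=-B_k^{-1}\Delta_kB_{k+1}^{-1}$ has its range in
$B_k^{-1}\Gamma$. Hence $B_{k+1}^{-1}\Gamma\subseteq B_k^{-1}\Gamma$, and the two
spaces coincide since they have the same dimension. This proves \eqref{Adiff}, and
also the case $t=1$ of
\begin{equation}\label{shift}
 \K_{t+1}(p_k,A_k)=\spn\{p_k\}+\K_t(p_{k+1},A_{k+1}).
\end{equation}
Suppose that \eqref{shift} holds for some $t\ge1$, and call the space $S$. As $S$
contains $\range(A_{k+1}-A_k)$,
\[
 \K_{t+2}(p_k,A_k)=S+A_kS=S+A_{k+1}S=\spn\{p_k\}+\K_{t+1}(p_{k+1},A_{k+1}),
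\]
where the last step uses $A_{k+1}p_k=p_k$. Thus \eqref{shift} holds for all $t$, and
applying it repeatedly gives $\K_t(p_k,A_k)=F_{k,t}$. Next,
\[
 B_kF_{k,t}=\spn\{g_k\}+H\K_{t-1}(p_k,A_k)
 =\spn\{g_k,Hp_k,\dots,Hp_{k+t-2}\}=W_{k,t},
\]
because $g_{j+1}=g_j+\alpha_jHp_j$ with $\alpha_j\neq0$. The last statement is the
case $k=0$.
\end{proof}

Each direction of the run therefore has a unique expansion
$p_j=\sum_{i\le j}\gamma_{ij}g_i$.

\begin{definition}
For $0\le k\le r-1$, the \emph{memory} of the run at iteration $k$ is
\[
 m_k=\rank\,(\gamma_{ij})_{0\le i<k\le j<r}
 =\dim(F_{k,r-k}+W_{k,r-k})-(r-k).
\]
\end{definition}

Suppose that an implementation enters iteration $k$ with $g_k$ and vectors
$v_1,\dots,v_m$, and forms all later directions as linear combinations of these and
the later gradients. Then
$F_{k,r-k}\subseteq W_{k,r-k}+\spn\{v_1,\dots,v_m\}$, so that $m\ge m_k$. This holds
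however the coefficients are obtained, even if they are computed with full knowledge
of the problem. Nonlinear ways of storing the past are treated in
Subsection~\ref{sec:continuous}. Note that $m_k\le\min\{k,r-k\}$.

By Lemma~\ref{krylov}, each update can be written uniquely as
\begin{equation}\label{abc}
 \Delta_k=a_kg_kg_k^T+b_k(g_kg_{k+1}^T+g_{k+1}g_k^T)+a_k'g_{k+1}g_{k+1}^T .
\end{equation}
Summation gives the representation of Ek and Forsgren \cite[Lemma 3.1]{EF},
\begin{equation}\label{tri}
 D_k:=B_k-\sigma I=G_kT_kG_k^T,\qquad G_k=[\,g_0\ \cdots\ g_k\,],
\end{equation}
where $T_k$ is symmetric and tridiagonal with off-diagonal entries
$b_0,\dots,b_{k-1}$. In particular, $B_k$ maps $\K_{k+1}$ onto itself. Moreover,
$D_k=D_k\Pi_k$, where $\Pi_k$ denotes the orthogonal projector onto $\K_{k+1}$.

\begin{definition}
The update $\Delta_k$ is \emph{decoupled} if $b_k=0$. The number of decoupled
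updates among $\Delta_0,\dots,\Delta_{k-1}$ is denoted by $e_k$.
\end{definition}

By Lemma~\ref{app:coef}, the update \eqref{broyden} is decoupled precisely when
\begin{equation}\label{decoupled}
 \phi_k(\alpha_k-\hat\alpha_k)=1.
\end{equation}
This never happens for BFGS. Nor does it happen in the convex class when
$\alpha_k\le1$, since there $\hat\alpha_k>0$.

\section{The secant defect}\label{sec:defect}

As $p_0,\dots,p_{k-1}$ is a basis of $\K_k$, the rank in \eqref{defect} is
\[
 d_k=k-\dim U_k,\qquad\text{where}\qquad
 U_k=\{u\in\K_k:\ B_ku=Hu,\ g_k^Tu=0\}.
\]
We call $d_k$ the \emph{secant defect}. The persistence of subspaces such as $U_k$
is a classical ingredient of quadratic termination proofs; compare Powell
\cite{Powell}. We need it in the following form.

\begin{lemma}\label{nested}
Let $k\le r-2$. If $u\in\K_{k+1}$ and $B_ku=Hu$, then $u\in\K_k$. Moreover,
\begin{equation}\label{Uk}
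 U_k=\{u\in U_{k+1}:\ g_k^Tu=0\}.
\end{equation}
Consequently, $d_{k+1}-d_k\in\{0,1\}$, and $U_k$ is orthogonal to $g_j$ for
$k\le j\le r-1$.
\end{lemma}

\begin{proof}
If $u\in\K_{k+1}\setminus\K_k$, then $Hu\notin\K_{k+1}$ because $k+2\le r$, whereas
$B_ku\in\K_{k+1}$. This proves the first statement.

Let $u\in U_k$. Then $u^THp_k=u^TB_kp_k=-u^Tg_k=0$, so that $g_{k+1}^Tu=0$. The
symmetry of $\Delta_k$ and \eqref{class} give $\Delta_ku=0$, and hence
$u\in U_{k+1}$. Conversely, let $u\in U_{k+1}$ with $g_k^Tu=0$. Again $\Delta_ku=0$,
so that $B_ku=Hu$, and $u\in U_k$ by the first statement. The remaining claims
follow from \eqref{Uk}.
\end{proof}

The later gradients thus have no component in $U_k$. The lower bounds rest on the
converse: every other part of $\K_{k+1}$ is detected by the next $d_k+3$ gradients,
whatever the quadratic.

\begin{proposition}\label{observe}
Let $k+t\le r$, and assume that
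\begin{equation}\label{horizon}
 t\ge d_k+3,\qquad\text{or}\qquad t\ge d_k+2\ \text{ and }\ B_k\succ0.
\end{equation}
Then $\K_{k+1}\cap W_{k,t}^{\perp}=U_k$.
\end{proposition}

\begin{proof}
Lemma~\ref{nested} shows that $U_k$ is contained in the left-hand side. For the
converse, let $E=A_k-I$. By \eqref{Adiff},
\[
 Ep_j=\sum_{i=j+1}^{k-1}(A_{i+1}-A_i)p_j\in\spn\{p_{j+1},\dots,p_k\},\qquad j<k.
\]
Since $\K_{k+1}=\K_k\oplus\spn\{p_k\}$, there is a unique linear map
$L:\K_k\to\K_k$ with $Ev-Lv\in\spn\{p_k\}$ for all $v\in\K_k$. It is strictly
triangular in the basis $p_0,\dots,p_{k-1}$, and it vanishes on $U_k$. It therefore
induces a nilpotent map on the $d_k$-dimensional space $\K_k/U_k$, so that
$L^j\K_k\subseteq U_k$ for $j\ge d_k$. If $u=v+\theta p_k$ with $v\in\K_k$, then
induction on $j$ gives $E^ju-L^jv\in\K_{j+1}(p_k,A_k)$. Hence
\begin{equation}\label{absorb}
 E^j\K_{k+1}\subseteq U_k+\K_{j+1}(p_k,A_k),\qquad j\ge d_k.
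\end{equation}

Let $l=\lceil d_k/2\rceil$. In the first case of \eqref{horizon} we have
$t\ge2l+2$, and we put $M=H=B_kA_k$. In the second case we have $t\ge2l+1$, and we
put $M=B_k$. In both cases $M\succ0$, the matrix $ME$ is symmetric, and
\eqref{future} gives
\begin{equation}\label{inW}
 M\,\K_{2l+1}(p_k,A_k)\subseteq B_k\K_t(p_k,A_k)=W_{k,t}.
\end{equation}

Now let $u\in\K_{k+1}\cap W_{k,t}^{\perp}$. After subtracting an element of $U_k$,
we may assume that $u$ is $M$-orthogonal to $U_k$, and we must show that $u=0$. By
\eqref{absorb} and \eqref{inW},
\[
 0=u^TME^{2l}u=(E^lu)^TM(E^lu).
\]
Thus $E^lu=0$. The matrix $E$ is self-adjoint with respect to $M$, hence
diagonalizable, so that $Eu=0$. This means that $B_ku=Hu$. Since also $g_k^Tu=0$,
Lemma~\ref{nested} gives $u\in U_k$. Therefore $u=0$.
\end{proof}

Next we determine which iterations increase the defect.

\begin{proposition}\label{count}
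Let $k\le r-2$.
\begin{enumerate}
\item[(a)] If line search $k$ is exact, then $d_{k+1}=d_k$.
\item[(b)] If line search $0$ is inexact, then $d_1=1$. If $k\ge1$ and line searches
$k-1$ and $k$ are inexact, then $d_{k+1}=d_k$ for the SR1 update, and
$d_{k+1}=d_k+1$ for every other update.
\item[(c)] Suppose that $\sigma I-H$ is positive or negative semidefinite and that
$\Delta_0,\dots,\Delta_k$ belong to the convex class. If line search $k$ is inexact,
then $d_{k+1}=d_k+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{Uk}, we have $d_{k+1}=d_k+1$ if $U_{k+1}=U_k$, and $d_{k+1}=d_k$
otherwise. In (a), $p_k\in U_{k+1}\setminus U_k$. In (c), Lemma~\ref{app:convex}
shows inductively that $B_k-H$ is semidefinite, and then that $U_{k+1}$ is
orthogonal to $g_k$. Hence $U_{k+1}=U_k$.

The first claim in (b) holds because $p_0\notin U_1$. For the second, let
\[
 h=\Delta_kp_k=(H-B_k)p_k=g_k+Hp_k .
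\]
The vectors $g_k$ and $Hp_k$ are independent, so $h\ne0$ and $\Delta_k$ has rank one
or two.

If the rank is one, then $\Delta_k$ is a multiple of $hh^T$. It therefore
annihilates every $u$ with $B_ku=Hu$. Since line search $k-1$ is inexact,
$p_{k-1}\notin U_k$. Thus $B_{k+1}$ agrees with $H$ on
$U_k\oplus\spn\{p_{k-1},p_k\}$, a subspace of $\K_{k+1}$ of dimension
$\dim U_k+2$. Imposing $g_{k+1}^Tu=0$ shows that $\dim U_{k+1}\ge\dim U_k+1$.

If the rank is two, let $u\in U_{k+1}$ and write
$(B_k-H)u=-\Delta_ku=\theta g_k+\theta'Hp_k$. We have $p_{k-1}^T(B_k-H)=0$, and
therefore also $p_{k-1}^THp_k=-p_{k-1}^Tg_k$. Multiplication by $p_{k-1}^T$ gives
$(\theta-\theta')p_{k-1}^Tg_k=0$, so that $\theta=\theta'$. It follows that
$v=u+\theta p_k$ satisfies $B_kv=Hv$. It also satisfies $B_{k+1}v=Hv$, so
$\Delta_kv=0$. Hence $v$ is orthogonal to
$\range(\Delta_k)=\spn\{g_k,g_{k+1}\}$. Now $0=g_{k+1}^Tv=\theta g_{k+1}^Tp_k$ gives
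$\theta=0$, since line search $k$ is inexact. Thus $g_k^Tu=0$, and $u\in U_k$ by
\eqref{Uk}.
\end{proof}

\section{A Broyden-class method with minimal memory}\label{sec:main}

The later directions are $H$-conjugate to $U_k$, so only the action of $D_k$ on such
vectors has to be kept. For $k\le r-1$, define
\begin{align*}
 Z_k&=\{z\in\K_{k+1}:\ z^THu=0\text{ for all }u\in U_k\},\\
 V_k&=\spn\{g_k\}+D_kZ_k,\\
 \nu_k&=\dim\{z\in Z_k:\ D_kz\in\spn\{g_k\}\}.
\end{align*}
Then $V_k\subseteq\K_{k+1}$ and $\dim Z_k=d_k+1$, so that
\begin{equation}\label{dimV}
 \dim V_k-1=d_k+1-\nu_k.
\end{equation}
Algorithm~\ref{alg} stores a basis of $V_k$ that contains $g_k$. All other vectors
are represented only by their coordinates with respect to $g_0,\dots,g_k$.

\begin{algorithm}[ht]
\caption{A Broyden-class method for \eqref{qp} with minimal memory}\label{alg}
\begin{algorithmic}
\Require $x_0\in\R^n$, $\sigma>0$
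\State Store $g_0$ as a basis of $V_0$, and compute $g_0^Tg_0$;
\For{$k=0,1,\dots$}
 \State Form $p_k$ from the stored basis of $V_k$;
 \State Choose $\alpha_k\ne0$, set $x_{k+1}\gets x_k+\alpha_kp_k$, and evaluate
 $g_{k+1}$;
 \State Compute $p_k^Tg_{k+1}$ and $g_{k+1}^Tg_{k+1}$, and deduce
 $G_{k+1}^TG_{k+1}$;
 \State Choose the update, and form $T_{k+1}$;
 \State Find the coordinates of $p_{k+1}$ and of bases of $U_{k+1}$, $Z_{k+1}$ and
 $V_{k+1}$;
 \State Replace the stored basis by a basis of $V_{k+1}$ that contains $g_{k+1}$;
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Consider any run, and let $0\le k\le r-1$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} generates the directions of the run from gradients
alone. At the start of iteration $k$ it holds $x_k$, $g_k$, a further
$d_k+1-\nu_k$ vectors, and $O(k^2)$ scalars. In particular, $m_k\le d_k+1-\nu_k$.
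\item[(b)] If $r\ge k+d_k+3$, or if $r\ge k+d_k+2$ and $B_k\succ0$, then
\[
 m_k=d_k+1-\nu_k .
\]
\item[(c)] It holds that $0\le\nu_k\le1+e_k$. Hence, under the assumption in (b),
\[
 d_k-e_k\le m_k\le d_k+1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We first show that the required vectors lie in the span of those available,
that is,
\begin{equation}\label{closed}
 p_k\in V_k,\qquad\text{and}\qquad
 V_{k+1}\subseteq V_k+\spn\{g_{k+1}\}\quad\text{if }k\le r-2.
\end{equation}
For $u\in U_k$ we have $p_k^THu=-g_k^Tu=0$. Thus $p_k\in Z_k$, and
$\sigma p_k=-g_k-D_kp_k\in V_k$. If $z\in Z_{k+1}$, then $\Pi_kz\in Z_k$, because
$U_k\subseteq U_{k+1}$ and $HU_k\subseteq\K_{k+1}$. Hence
$D_{k+1}z=D_k\Pi_kz+\Delta_kz\in V_k+\spn\{g_{k+1}\}$. This proves \eqref{closed}.

It remains to show that the coordinates can be computed. Suppose that $T_k$,
$G_k^TG_k$ and the coordinates of $p_0,\dots,p_{k-1}$ are known. The action of $B_k$
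on $\K_{k+1}$ has the matrix $\sigma I+T_kG_k^TG_k$. The action of $H$ on $\K_k$ is
given by $Hp_j=(g_{j+1}-g_j)/\alpha_j$ for $j<k$. The coordinates of $p_k$ and of
bases of $U_k$, $Z_k$ and $V_k$ are then found from linear equations of order
$O(k)$. Finally,
\[
 p_j^Tg_{k+1}=p_j^Tg_k+\alpha_k(Hp_j)^Tp_k,\qquad j<k,
\]
and the right-hand side involves only known vectors of $\K_{k+1}$. Since
$p_0,\dots,p_k$ is a basis of $\K_{k+1}$, these numbers and the two inner products
in the algorithm determine $G_{k+1}^TG_{k+1}$. The number of stored vectors is given
by \eqref{dimV}.

(b) Let $t\le r-k$ satisfy \eqref{horizon}, and write $F=F_{k,t}$ and $W=W_{k,t}$.
Every vector of $\K_{k+1}$ has the form $B_ku$ with $u\in\K_{k+1}$, and it is
orthogonal to $F$ if and only if $u$ is orthogonal to $B_kF=W$.
Proposition~\ref{observe} therefore gives
\[
 \K_{k+1}\cap F^{\perp}=B_kU_k=HU_k.
\]
Taking orthogonal complements within $\K_{k+1}$, we obtain $\Pi_kF=Z_k$. Hence
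$D_kF=D_kZ_k$. Since $W=(\sigma I+D_k)F$ and $g_k\in W$,
\[
 F+W=W+D_kF=W+V_k .
\]
The gradients $g_0,\dots,g_{k+t-1}$ are independent and $V_k\subseteq\K_{k+1}$, so
$W\cap V_k=\spn\{g_k\}$. By \eqref{dimV},
\begin{equation}\label{window}
 \dim(F_{k,t}+W_{k,t})-t=d_k+1-\nu_k.
\end{equation}
The choice $t=r-k$ proves (b).

(c) A vector $z\in\K_{k+1}$ is determined by $\xi=G_k^Tz\in\R^{k+1}$. By
\eqref{tri}, $D_kz\in\spn\{g_k\}$ if and only if
\begin{equation}\label{recur}
 b_{i-1}\xi_{i-1}+(T_k)_{ii}\,\xi_i+b_i\xi_{i+1}=0,\qquad i=0,\dots,k-1,
\end{equation}
where the first term is absent for $i=0$. The coefficients of $\xi_1,\dots,\xi_k$
form a triangular matrix with diagonal $b_0,\dots,b_{k-1}$. The system thus has rank
at least $k-e_k$, and its solution space has dimension at most $1+e_k$.
\end{proof}

Since $d_k\le k$, the assumption in (b) holds whenever $r\ge2k+3$. By
Proposition~\ref{count}(a), every run satisfies
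\[
 m_k\le d_k+1\le i_k+1,
\]
where $i_k$ is the number of inexact line searches among the first $k$. This bound
does not depend on where the exact line searches occur. The first corollary gives
matching lower bounds.

\begin{corollary}\label{cor:bfgs}
Consider a run in the convex class with no decoupled update, for example BFGS with
arbitrary nonzero step lengths. Let $r\ge k+i_k+2$.
\begin{enumerate}
\item[(a)] If the first $k$ line searches are inexact, then $m_k=k$.
\item[(b)] If $\sigma I-H$ is semidefinite, then $i_k\le m_k\le i_k+1$. If in
addition the method is BFGS and two consecutive line searches among the first $k$
are exact, then $m_k=i_k+1$.
\item[(c)] If $\sigma I-H$ is semidefinite and unit steps are used, then $m_k=k$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $B_k\succ0$, $e_k=0$ and $d_k\le i_k$, so Theorem~\ref{main} gives
$d_k\le m_k\le d_k+1$. The updates have rank two by Lemma~\ref{app:coef}. In (a),
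Proposition~\ref{count}(b) therefore gives $d_k=k$, and $m_k\le k$ always holds.

In (b), parts (a) and (c) of Proposition~\ref{count} give $d_k=i_k$. Suppose that
the method is BFGS and that line searches $j-1$ and $j$ are exact, where $j<k$. Let
$z\in Z_k$ satisfy $D_kz\in\spn\{g_k\}$, and put $\xi=G_k^Tz$. Since
$p_{j-1},p_j\in U_k$, we have $z^THp_{j-1}=z^THp_j=0$, that is,
$\xi_{j-1}=\xi_j=\xi_{j+1}$. By \eqref{broyden} with $\phi=0$, the coefficient of
$g_j$ in $D_kz$ is then $\xi_j/g_j^Tp_j$. It must vanish, so
$\xi_{j-1}=\xi_j=\xi_{j+1}=0$. All $b_i$ are nonzero, and \eqref{recur}, applied
forwards and backwards, gives $\xi=0$. Hence $\nu_k=0$.

In (c), a unit step at iteration $j<k$ is exact only if $p_j^T(B_j-H)p_j=0$. The
matrix $B_j-H$ is semidefinite by Lemma~\ref{app:convex}, so this would give
$g_{j+1}=(H-B_j)p_j=0$, contrary to Lemma~\ref{krylov}. Thus (a) applies.
\end{proof}

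On every quadratic, BFGS without exact line searches therefore reaches a memory of
at least $\lfloor r/2\rfloor-1$. No triangular coefficient matrix of order $r$ has
memory above $\lfloor r/2\rfloor$. Up to iteration $\lfloor r/2\rfloor-1$, the
representations in \cite{EF,GL} use the smallest possible number of vectors.

The second corollary covers the whole Broyden class.

\begin{corollary}\label{cor:sr1}
Let $1\le k\le r-1$, and suppose that the first $k$ line searches are inexact. Let
$s$ be the number of updates among $\Delta_1,\dots,\Delta_{k-1}$ that are not SR1
updates. Then $m_k\le s+2$. If $e_k=0$ and $r\ge k+s+4$, then
\[
 s+1\le m_k\le s+2 .
\]
\end{corollary}

\begin{proof}
Proposition~\ref{count}(b) gives $d_k=s+1$. Now apply Theorem~\ref{main}.
\end{proof}

Call an update rule \emph{independent of the step length} if $\Delta_j$ does not
depend on $\alpha_j$. This includes SR1, every fixed parameter $\phi$, and any rule
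that is unchanged when the step and the gradient difference are scaled by a common
factor. By Lemma~\ref{app:coef}, such a rule has at most two values of $\alpha_j$
for which line search $j$ is exact or $\Delta_j$ is decoupled. If these values are
avoided and $r\ge2k+3$, then $m_k\le m$ forces all but at most $m$ of the first $k$
updates to be SR1 updates. In this sense SR1 is the only such rule with bounded
memory for arbitrary step lengths.

The decoupled updates are a real exception. Let $\sigma I\succ H$, $\alpha_0=1$ and
\[
 B_k=\sigma\Bigl(I-\frac{g_kg_k^T}{g_k^Tg_{k-1}}\Bigr),\qquad
 \alpha_k=1-\frac{g_k^Tg_k}{g_k^Tg_{k-1}},\qquad k\ge1.
\]
By induction, $\alpha_kp_k=-g_k/\sigma$ and $g_{k+1}=(I-H/\sigma)g_k$, so that
$0<g_{k+1}^Tg_{k+1}<g_{k+1}^Tg_k$, $B_{k+1}\succ0$ and $B_{k+1}g_k=Hg_k$. Thus
gradient descent with a fixed step is a run in which every update is decoupled. It
has $m_k=0$. It also has $U_k=\{0\}$, since $u\in U_k$ implies $Hu=\sigma u$. Hence
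$d_k=e_k=k$, and the lower bound in Theorem~\ref{main}(c) is attained.

\subsection{A two-vector formulation of the SR1 method}

For SR1, the two vectors can be given explicitly, and only a fixed number of scalars
is needed. Here the iteration may be continued to $k=r$.

\begin{lemma}\label{sr1}
Let all updates be SR1 updates, and put $h_k=g_k+(g_{k+1}-g_k)/\alpha_k$. As long as
$h_k\ne0$ and $B_{k+1}$ exists and is nonsingular, the directions satisfy
$p_0=-g_0/\sigma$ and
\begin{align*}
 w_k&=-\frac1\sigma h_k-\frac{w_{k-1}^Th_k}{\tau_{k-1}}\,w_{k-1},\qquad
 \tau_k=w_k^T(h_k-g_k),\\
 p_{k+1}&=(1-\alpha_k)p_k-\frac{w_k^Tg_k}{\tau_k}\,w_k,
\end{align*}
where $w_{-1}=0$ and $\tau_{-1}=1$.
\end{lemma}

\begin{proof}
We have $h_k=(H-B_k)p_k$. Define $w_k=-B_k^{-1}h_k=p_k-B_k^{-1}Hp_k\in\K_{k+2}$. The
matrix $B_{k+1}^{-1}-B_k^{-1}$ is symmetric, has rank one, and maps $Hp_k$ to
$w_k\ne0$. It therefore equals $w_kw_k^T/\tau_k$, with $\tau_k=w_k^THp_k\ne0$.

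As in the proof of Proposition~\ref{count}(b), an SR1 update preserves agreement
with $H$. This is the classical hereditary property, and it shows that $B_k$ agrees
with $H$ on $\K_k$. Hence $h_k$ is orthogonal to $\K_k$, and so to
$w_0,\dots,w_{k-2}$. Applying $B_k^{-1}=I/\sigma+\sum_{j<k}w_jw_j^T/\tau_j$ to $h_k$
gives the formula for $w_k$. Finally,
$p_{k+1}=-B_{k+1}^{-1}(g_k+\alpha_kHp_k)=-B_{k+1}^{-1}g_k-\alpha_kp_k$, which is the
last formula.
\end{proof}

Only $p_k$ and $w_{k-1}$ are carried into iteration $k$ besides $x_k$ and $g_k$. If
SR1 does not break down, then $h_k=0$ for some $k\le r$, because $h_r$ lies in
$\K_r$ and is orthogonal to it. That $p_k$ is the Newton step. The guarantee of
\cite{AF} is then obtained with two stored vectors in place of four.

\subsection{A lower bound for continuous encodings}\label{sec:continuous}

The lower bound does not depend on storing linear combinations of gradients. A rigid
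motion of $\R^n$, applied to \eqref{qp} and $x_0$, carries a run into a run with the
same step lengths and the same coefficients in \eqref{abc}. Consider a deterministic
procedure that generates the directions of a given run and of all these copies. We
say that it has a \emph{continuous state of size $N$ at iteration $k$} if two
conditions hold. First, all that it retains at the start of iteration $k$, apart
from $x_k$ and $g_k$, is a point of $\R^N$ that depends continuously on
$(H,c,x_0)$. Second, its later input consists only of the step lengths, the update
coefficients and the gradients at the iterates.

\begin{proposition}\label{continuous}
Let $t\le r-k$ satisfy \eqref{horizon}. A continuous state at iteration $k$ has size
\[
 N\ge m_k(n-t)-\tfrac12m_k(m_k+1).
\]
\end{proposition}

\begin{proof}
Write $F=F_{k,t}$ and $W=W_{k,t}$. Let the columns of $X$ form an orthonormal basis
of $(F+W)\cap W^\perp$. By \eqref{window} and Theorem~\ref{main}(b), there are $m_k$
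of them. For each orthogonal matrix $Q$ that fixes $W$ pointwise, consider the copy
of the run under $x\mapsto x_k+Q(x-x_k)$. Its $k$th iterate is $x_k$, its directions
are $Qp_j$, and its gradients are $Qg_j=g_j$ for $k\le j<k+t$. The input received
during these iterations is thus independent of $Q$. It follows that the state at
iteration $k$ determines $Qp_k,\dots,Qp_{k+t-1}$, and hence $QX$.

The matrices $QX$ range over the manifold of orthonormal $m_k$-frames in $W^\perp$,
whose dimension is the stated bound. Near $X$, the Gram--Schmidt process gives a
choice of $Q$ that depends continuously on the frame. We obtain a continuous
injection from an open subset of this manifold into $\R^N$. By Brouwer's theorem on
invariance of domain, a nonempty open subset of $\R^{N'}$ has no continuous
injection into $\R^N$ if $N<N'$. This proves the bound.
\end{proof}

For fixed $k$, the bound is $m_kn-O(k^2)$, which matches Algorithm~\ref{alg} to
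leading order in $n$. For BFGS without exact line searches on a problem with
$r=n\ge6$, the choice $k=\lfloor n/3\rfloor$, $t=k+2$ gives $N\ge n^2/6-O(n)$.
Storage of order $n^2$ is therefore necessary to reproduce BFGS, even on a quadratic
with known spectrum.

\section{Conclusion}

We have determined the number of vectors needed to reproduce a Broyden-class method
on a strictly convex quadratic problem with arbitrary step lengths. In the absence
of decoupled updates it equals the secant defect or exceeds it by one. An exact line
search leaves the defect unchanged. Along a sequence of inexact line searches, the
SR1 update is the only update that does so. The compression found in \cite{AF} thus
extends to SR1, while BFGS without exact line searches cannot be compressed at all.

The exact formula requires a Krylov space of dimension about $k+d_k$, and it concerns
exact reproduction of the search directions. It does not exclude that a method with
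less memory approximates these directions well, or converges equally fast along
other directions.

\appendix
\section{Two results on a single update}

In this appendix the iteration index is dropped, and a subscript $+$ marks the next
iteration. We write $\beta=p^TBp$ and $\eta=p^THp$. The vectors $g=-Bp$ and $Hp$ are
linearly independent by Lemma~\ref{krylov}.

\begin{lemma}\label{app:coef}
A fixed update matrix $\Delta$ is decoupled for at most one step length $\alpha$.
For the update \eqref{broyden},
\[
 b=\frac{\phi(\alpha-\hat\alpha)-1}{\alpha^2\eta}.
\]
If $B\succ0$ and $0\le\phi\le1$, then this update has rank two.
\end{lemma}

\begin{proof}
Write $\Delta=[\,g\ \ Hp\,]\,C\,[\,g\ \ Hp\,]^T$ with $C$ symmetric of order two.
Substituting $Hp=(g_+-g)/\alpha$ gives $b=(\alpha C_{12}-C_{22})/\alpha^2$. The
secant equation $\Delta p=g+Hp$ implies $C_{12}g^Tp+C_{22}\eta=1$, so $C_{12}$ and
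$C_{22}$ are not both zero. This proves the first claim. For \eqref{broyden},
\[
 C_{11}=\frac{\phi-1}{\beta},\qquad C_{12}=\frac\phi\eta,\qquad
 C_{22}=\frac{\eta+\phi\beta}{\eta^2},\qquad
 \det C=-\frac{(1-\phi)\eta+\phi\beta}{\beta\eta^2}.
\]
As $\hat\alpha=\beta/\eta$, the other two claims follow.
\end{proof}

The first assertion of the next lemma is classical; see Fletcher \cite{Fletcher}.

\begin{lemma}\label{app:convex}
Let $B\succ0$, let $B-H$ be semidefinite, and let $0\le\phi\le1$. Then $B_+-H$ is
semidefinite with the same sign. If, in addition, $g_+^Tp\ne0$, then every $u$ with
$B_+u=Hu$ and $g_+^Tu=0$ satisfies $g^Tu=0$.
\end{lemma}

\begin{proof}
Let $R=I-pp^TH/\eta$, so that $R^TH=HR$. Denote the BFGS and DFP matrices by
$B^{(0)}$ and $B^{(1)}$. Their product forms \cite[Chapter 6]{NW} give
\begin{equation}\label{product}
 (B^{(0)})^{-1}-H^{-1}=R(B^{-1}-H^{-1})R^T,\qquad B^{(1)}-H=R^T(B-H)R.
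\end{equation}
Inversion reverses the order of positive definite matrices. Hence $B^{(0)}-H$ and
$B^{(1)}-H$ are semidefinite with the sign of $B-H$, and so is their convex
combination $B_+-H$.

If $B_+u=Hu$, it follows that $B^{(0)}u=Hu$ or $B^{(1)}u=Hu$. Put $v=Ru$. By
\eqref{product}, we have $(Hv)^T(B^{-1}-H^{-1})Hv=0$ in the first case and
$v^T(B-H)v=0$ in the second. In both cases, semidefiniteness gives $Bv=Hv$. Since
$p^THv=0$, we obtain $g^Tv=-p^TBv=0$ and then $g_+^Tv=0$. Now $u-v$ is a multiple of
$p$ that is orthogonal to $g_+$. Therefore $u=v$, and $g^Tu=0$.
\end{proof}

\section*{Use of generative AI}

This manuscript, including its proofs, was produced by an AI system.

\end{document}
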